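# The Optimal Zero-Error Initialization Delay of Convolutional Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the delay needed to start a convolutional network code on an unknown network. The network has at most $N$ unit-delay edges and scalar local encoding kernels over any finite field. The sources have total rate $m$ and largest rate $R_{\max}$, and $N\ge 10m$. They encode causally and separately, without feedback or resets, and every sink whose transfer matrix has full column rank must decode at full rate with zero error. We prove that the smallest mean delay that can be guaranteed is
$$\Theta\big(N(\sqrt m+m-R_{\max})\big).$$
The algorithms of Lvov and Permuter have delay $\Theta(Nm)$. They are therefore optimal up to a constant factor for two sources of equal rate, even among nonlinear schemes that use no pilots. For one source they can be improved by a factor of order $\sqrt m$, and by no more. The upper bound is attained by explicit polynomial-time algorithms that allow cycles and an unknown initial state.

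## I. Introduction

In network coding, relay nodes combine the symbols they receive, and this lets a source multicast at the min-cut rate [1]. Linear combinations suffice [2], [3], and their coefficients may be drawn at random from a large field [4]. When the links have delays, the result is a convolutional network code. A sink then observes the output of a linear system whose transfer matrix it does not know.

Lvov and Permuter [5] solved this problem without headers and without changing the operation of the relays. Their sources first send $m$ impulses, spaced $2N+1$ time units apart, where $m$ is the total rate and $N$ bounds the number of edges. From then on, every sink with a transfer matrix of full column rank decodes at full rate and never errs. However, the data must wait about $2mN$ time units, and at full rate this backlog is never cleared.

In this paper, we ask how small the delay can be under the same guarantee. We allow any causal code at the sources, so pilots may be mixed with data or left out. For $N\ge 10m$, and without feedback or resets, we obtain three results.

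* For one source, delay $O(N\sqrt m)$ is achievable. A short pilot gives the sink an approximate inverse of the network. An algebraic code corrects the remaining error, and the decoded data serve as the rest of the pilot.
* No zero-error scheme has mean delay of smaller order than $N\sqrt m$.
* Two separate sources of rates $R_1$ and $R_2$ must together give up $\Omega(R_1R_2N)$ symbols. This holds even for long block codes with no delay constraint.

These results lead to matching bounds for every vector of rates. The lower bounds hold on one acyclic graph that is known to all nodes.

Communication without knowledge of the transfer matrix is well studied for memoryless networks [6], [7]. For a random transfer matrix, long packets and large fields, Jafari Siavoshani *et al.* [7] showed that coding vectors, which play the role of pilots, are asymptotically optimal for both one and two sources. In our problem these two cases have different orders of delay.

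Initialization is also related to system identification. The notion of an exciting input comes from that field [8], and the idea of choosing inputs online to increase a rank is due to van Waarde [9]. Over the reals, Camlibel *et al.* [10] found the shortest identifying experiment, and Shakouri *et al.* [11] proved that inputs which work for all controllable systems must be persistently exciting. When only $N$ is known, these experiments have worst-case length of order $mN$. They also assume that the observer knows the input. Our sink must decode the input long before it can identify the system.

Our code uses linearized polynomials, as Gabidulin codes do [12], and its decoder follows Loidreau's version of the Welch–Berlekamp method [13]. Gabidulin codes over rational function fields appear in [14]; here the error is measured instead by the rank of a block Toeplitz matrix. The closest results we know to our two-source bound concern the communication complexity of deciding whether two subspaces intersect [15], [16]. In our problem each subspace is spanned by the time shifts of a few sequences. We use a density increment and a Fourier argument of the kind common in additive combinatorics [17], [18].

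Section II defines the problem. Section III states the algorithms and the bounds, and Sections IV, V and VI derive them. Section VII concludes. Examples are in Appendix A and proofs are in Appendix B.

## II. Notations and Problem Definition

We use the network model of [5] over a finite field $\mathbb F$ with $q$ elements. The network is a directed graph with at most $N$ edges, and it may contain cycles. In each time unit, every edge carries a fixed linear combination of the symbols that its tail received or generated one time unit earlier. Source $s$ generates $R_s\ge1$ input symbols per time unit. We write $m=\sum_sR_s$ and $R_{\max}=\max_sR_s$.

Let $\mathbf u[n]\in\mathbb F^m$ be the input, $\mathbf x[n]$ the vector of edge symbols, and $\mathbf y[n]\in\mathbb F^l$ the vector seen by a given sink. Then
$$\mathbf x[n+1]=\mathbf A\mathbf x[n]+\mathbf B\mathbf u[n],\qquad \mathbf y[n]=\mathbf C\mathbf x[n]+\mathbf E\mathbf u[n],$$
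where $\mathbf E=0$ unless the sink is also a source. We identify a sequence with its power series in the delay variable $D$, so that
$$\mathbf y=\mathbf H\mathbf u+\mathbf h_0,\qquad \mathbf H=\mathbf E+D\mathbf C(\mathbf I-D\mathbf A)^{-1}\mathbf B,\qquad \mathbf h_0=\mathbf C(\mathbf I-D\mathbf A)^{-1}\mathbf x[0].$$
The sink is *decodable* if $\mathbf H$ has rank $m$ over $\mathbb F(D)$. This condition is necessary even when the network is known [5]. The degree of a polynomial vector is the largest degree of its entries. Dimensions are over $\mathbb F$ unless stated otherwise.

At every time $n\ge0$, source $s$ receives a data vector $\mathbf w_s[n]\in\mathbb F^{R_s}$. A *scheme* with integer delays $\Delta_s\ge0$ consists of the following maps.

* The encoder of $s$ computes $\mathbf u_s[n]$ from $\mathbf w_s[0],\dots,\mathbf w_s[n]$.
* The decoder computes $\mathbf w_s[n]$ from $\mathbf y[0],\dots,\mathbf y[n+\Delta_s]$.

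The maps are deterministic and may depend on $n$, $\mathbb F$, $N$ and the rates. The decoder must be correct for all data, all networks with at most $N$ edges, all initial states and all decodable sinks. The *mean delay* of a data symbol is
$$\Delta=\frac1m\sum_sR_s\Delta_s,$$
and $\Delta^*$ denotes its minimum over all schemes.

We call $\mathbf u$ *$K$-exciting at time $T$* if no nonzero $(\beta,\mathbf b)\in\mathbb F[D]^{1+m}$ of degree less than $K$ satisfies
$$\beta+\mathbf b\cdot\mathbf u\equiv0\pmod{D^T}.\tag{1}$$

*Example 1.* The *pilot with spacing $K$* is
$$\mathbf u\equiv(D^K,D^{2K},\dots,D^{mK})\pmod{D^{(m+1)K}}.$$
It is $K$-exciting at time $(m+1)K$, since the terms of (1) occupy disjoint intervals. Algorithm 2 of [5] sends this pilot with $K=2N+1$. Algorithm 1 of [5] uses resets and takes $m(2N+1)$ time units. Neither sends data during the pilot.

## III. The Initialization Algorithms and the Lower Bounds

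**Theorem 1.** There are absolute constants $c,C>0$ such that, for every finite field, all rates and every $N\ge10m$,
$$cN(\sqrt m+m-R_{\max})\le\Delta^*\le CN(\sqrt m+m-R_{\max}).$$

We begin with the algorithms. Both use the following procedure.

A *relation at time $T$* is a vector $(\mathbf a,\beta,\mathbf b)\in\mathbb F[D]^{l+1+m}$ with
$$\mathbf a\cdot\mathbf y\equiv\beta+\mathbf b\cdot\mathbf u\pmod{D^T}.$$
Suppose that the sink knows $\mathbf u$ and $\mathbf y$ modulo $D^T$. For $j=1,\dots,N+1$, it scans a basis of the relations of degree less than $j$. It keeps a relation if its $\mathbf b$-part is independent over $\mathbb F(D)$ of the $\mathbf b$-parts already kept. We will show that it keeps $m$ relations. The *equalizer at time $T$* maps the whole output $\mathbf y$ to the Laurent series $\hat{\mathbf u}$ defined by
$$\mathbf b_i\cdot\hat{\mathbf u}=\mathbf a_i\cdot\mathbf y-\beta_i,\qquad i=1,\dots,m.\tag{2}$$

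The first algorithm is for one source with $144\le m\le N$. Set
$$k=\Big\lceil\frac{3N}{\sqrt m}\Big\rceil,\qquad e=\Big\lceil\frac{2N}{k}\Big\rceil+3,\qquad J=\Big\lceil\frac{(m+1)(2N+1)}{(m-6e)k}\Big\rceil,$$
and let $T_0=2k(m+1)$ and $T_1=T_0+Jmk$. Note that $6e\le4\sqrt m+24\le m/2$.

Identify $\mathbb F^m$ with an extension field $\mathbb L=\mathbb F(\theta)$ of degree $m$. Let $\sigma$ be the Frobenius map $x\mapsto x^q$, acting on $\mathbb L[D]$ coefficientwise, and put $\theta_j=\sigma^j\theta$. Define
$$g=\prod_{j=0}^{2e-1}(D-\theta_j)^{3k},\qquad g_1=\prod_{j=e}^{2e-1}(D-\theta_j)^{3k}.$$
A *codeword* is a multiple of $g$ of degree less than $mk$. A *locator* is an operator $\Lambda=\sum_{i=0}^e\Lambda_i\sigma^i$, where the $\Lambda_i\in\mathbb L[D]$ have degree less than $k$ and are not all zero. Finally, let $\mathcal K_n$ be the space of solutions of (1) with $T=n$ and degree at most $2N$. It depends only on $\mathbf u[0],\dots,\mathbf u[n-1]$.

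---

**Algorithm 1: Initialization with one source**

The source keeps its data in a first-in first-out queue and does the following.

1. Before time $T_0$, send the pilot with spacing $2k$.
2. Send $J$ blocks of $mk$ time units each. At each of the first $(m-6e)k$ times $n$ of a block, reserve one coordinate of $\mathbf u[n]$ and fill the others with data, as follows.
   * If some $(\beta,\mathbf b)\in\mathcal K_n$ has $\mathbf b[0]\ne0$, take the first such vector in the reduced echelon basis of $\mathcal K_n$. Reserve the first coordinate in which $\mathbf b[0]$ is nonzero. Set it so that the coefficient of $D^n$ in $\beta+\mathbf b\cdot\mathbf u$ is $1$.
   * Otherwise, reserve the first coordinate and set it to zero.

   Choose the last $6ek$ vectors so that the block is a codeword. This is possible because $D$ is invertible modulo $g$.
3. From time $T_1$ on, send $m$ data symbols per time unit.

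Every sink does the following.

1. Compute the equalizer at time $T_0$ and run it on $\mathbf y$.
2. For each block, let $r\in\mathbb L[D]$ be the corresponding block of $\hat{\mathbf u}$. Find a locator with $g_1\mid\Lambda(r)$, and then a codeword $c$ with $\Lambda(c)=\Lambda(r)$. Take $c$ as the transmitted block, recompute the reserved positions, and output the data.
3. After the last block, compute the equalizer at time $T_1$ and read all later data from its output.

---

With several sources, only the largest one sends data early.

---

**Algorithm 2: Initialization with any number of sources**

If $R_{\max}<144$, send the pilot with spacing $2N+1$ and then the queued data. Decode with the equalizer computed at the end of the pilot. If $R_{\max}=m\ge144$, use Algorithm 1. In the remaining case, do the following.

1. A source of rate $R_{\max}$ runs Algorithm 1, with $R_{\max}$ in place of $m$, until time $T_1$. The other sources send zeros. The sinks decode the blocks as in Algorithm 1.
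2. For $i=1,\dots,m-R_{\max}$, the $i$th remaining input sends a $1$ at time $T_1+N+(i-1)(2N+1)$. All other input symbols from time $T_1$ until time $T_2=T_1+N+(m-R_{\max})(2N+1)$ are zero.
3. From time $T_2$ on, all sources send their queued data, and the sinks use the equalizer at time $T_2$.

---

**Theorem 2.** For $N\ge m$, Algorithm 2 is a scheme with
$$\Delta\le40N\sqrt m+10N(m-R_{\max}).$$
Given the extension field, each source and sink uses a number of operations in $\mathbb F$ per time unit that is polynomial in $N$.

The lower bounds use a family of test networks. For $N\ge10m$, put
$$\kappa=\Big\lfloor\frac{N-6m}{4}\Big\rfloor,\qquad \mathcal P=\operatorname{span}\{D,D^2,\dots,D^\kappa\}.$$
Then $\kappa\ge m$, and so $N<6m+4\kappa+4\le14\kappa$.

**Lemma 1.** For $N\ge10m$ there is a simple acyclic graph with at most $N$ edges that has the following property. For every $\mathbf p\in\mathcal P^m$ and every $\mathbf v\in\mathbb F[D]^m$ of degree less than $\kappa$, some choice of kernels gives a decodable sink whose output, from the zero state, is $D^6\tilde{\mathbf y}$ with
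$$\tilde{\mathbf y}=\mathbf u+\mathbf v\,(\mathbf p\cdot\mathbf u).\tag{3}$$

**Theorem 3.** Let $N\ge10m$. In every scheme, every source $s$ satisfies
$$\Delta_s\ge\kappa\max\Big\{\frac1{R_s},\ \sqrt{R_s/12}-2\Big\}.$$

Write $\mathcal O_T=\mathbb F[D]/(D^T)$. The *density* of a subset of $\mathcal O_T^{\,n}$ is its size divided by $q^{nT}$.

**Theorem 4.** Let $R_1\ge R_2\ge1$, $\kappa\ge1$ and $T\ge3R_1R_2\kappa$. Let $\mathcal C_1\subseteq\mathcal O_T^{R_1}$ and $\mathcal C_2\subseteq\mathcal O_T^{R_2}$. Suppose that $\mathbf u\in\mathcal C_1\times\mathcal C_2$ can always be recovered from (3) modulo $D^T$, without knowledge of $\mathbf p$ and $\mathbf v$. Then one of the two codebooks has density at most $q^{-R_1R_2\kappa/1000}$.

*Remark 1.* We have not optimized the constants. For one source, the bound $40N\sqrt m$ falls below the pilot length of [5] only at about $m=400$.

## IV. Derivation of the Algorithms

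A pilot with spacing $2k$ is in general too short to identify the network. The first equalizer may therefore be wrong in many coordinates and at many times (see Example 2). Its error is nevertheless small in the following sense. For a vector $\boldsymbol\varepsilon$ of $m$ Laurent series, define
$$\operatorname{wt}_K(\boldsymbol\varepsilon)=\dim\{\mathbf b\cdot\boldsymbol\varepsilon:\ \mathbf b\in\mathbb F[D]^m,\ \deg\mathbf b<K\}.$$
This is the rank of a block Toeplitz matrix with $mK$ rows.

**Lemma 2.** Let the sink be decodable, and let $\mathbf u$ be $K$-exciting at time $T$. Then the equalizer at time $T$ exists, $\hat{\mathbf u}[n]$ can be computed from it and $\mathbf y[0],\dots,\mathbf y[n+N]$, and
$$\operatorname{wt}_K(\hat{\mathbf u}-\mathbf u)\le2N.$$
If $K>2N$, then $\hat{\mathbf u}=\mathbf u$.

The code of Algorithm 1 corrects such errors, with only $O(N)$ parity vectors per block.

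**Lemma 3.** Let $r=c+\varepsilon$, where $c$ is a codeword, $\deg\varepsilon<mk$ and $\operatorname{wt}_{2k}(\varepsilon)<(e+1)k$. Then some locator satisfies $g_1\mid\Lambda(r)$. For every such locator, $c$ is the only codeword with $\Lambda(c)=\Lambda(r)$.

To reach full rate, the source must eventually stop sending parity. The reserved symbols make this safe, whatever the data are.

**Lemma 4.** The input of Algorithm 1 is $(2N+1)$-exciting at time $T_1$.

The pilot and the wait for one block cost $O(mk)$ time units. The $O(N/k)$ blocks cost $O(N)$ time units each. Our choice of $k$ balances the two terms.

## V. Derivation of the Bound for One Source

For $\mathbf x\in\mathcal O_T^{\,n}$, define the subspace
$$U(\mathbf x)=\{\mathbf p\cdot\mathbf x:\mathbf p\in\mathcal P^n\}\subseteq\mathcal O_T.$$
It contains the signals that a test network can form from $\mathbf x$.

Consider one source, with rate $R$ and delay $\delta$, and fix the data of all other sources. Give this source independent uniform data. In this section, $\mathbf u$ denotes its input alone. The first lemma says that a source with small delay cannot keep $U(\mathbf u)$ small.

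**Lemma 5.** Let $T=\lfloor R\kappa/2\rfloor$ and $L=2\kappa+2\delta+4$. With probability at least $1/2$, the subspace $U(\mathbf u)$ has codimension less than $L$ in $\mathcal O_T$.

In that event, some test network produces a burst of errors in any prescribed window before time $T$. Since decoding cannot be postponed, the source must protect every window separately. We measure its redundancy by
$$\rho(n)=Rn-\operatorname{Ent}(\mathbf u\bmod D^n),$$
where $\operatorname{Ent}$ is entropy to base $q$.

**Lemma 6.** Let $\tau=L+\kappa+\delta$. If $0\le t\le T-\tau$, then $\rho(t+\tau)\ge\rho(t)+R\kappa/2$.

The total redundancy is at most $R\delta$. Summing over the $\lfloor T/\tau\rfloor$ windows gives the square-root bound of Theorem 3.

## VI. Derivation of the Bound for Two Sources

A single source makes its input exciting by reserving one symbol per time unit. Two sources cannot do so, because neither knows $\mathcal K_n$ (see Example 3). We show that any two dense codebooks contain a confusable pair of inputs.

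Let $\langle\xi,z\rangle$ be the coefficient of $D^{T-1}$ in $\xi z$. This pairing on $\mathcal O_T$ is nondegenerate and satisfies $\langle\xi,hz\rangle=\langle h\xi,z\rangle$. The next lemma finds a part of a codebook on which few frequencies $\xi$ are often orthogonal to $U(\mathbf x)$.

**Lemma 7.** Let $\mathcal X_0\subseteq\mathcal O_T^{\,n}$ have density at least $q^{-\rho/2}$. There are a nonempty $\mathcal X\subseteq\mathcal X_0$ and a set $\Gamma\subseteq\mathcal O_T$, with $0\in\Gamma$ and $|\Gamma|\le q^{2\kappa+\rho/n}$, such that
$$\Pr_{\mathbf x\in\mathcal X}[\xi\perp U(\mathbf x)]\le q^{-n\kappa/2}\qquad\text{for all }\xi\notin\Gamma.$$

The second lemma says that a random filter reduces a redundancy of $\rho$ to about $2\rho/n$, outside an event of small probability.

**Lemma 8.** Let $\rho\ge0$. Let $(\eta,\mathbf x)\in\mathcal O_T\times\mathcal O_T^{\,n}$ be random, and suppose that for some probability distribution $\lambda$,
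$$\Pr[\eta=\eta_0,\ \mathbf x=\mathbf x_0]\le q^{\rho}\,\lambda(\eta_0)\,q^{-nT}\qquad\text{for all }\eta_0,\mathbf x_0.$$
Let $\mathbf p\in\mathcal P^n$ be uniform and independent of $(\eta,\mathbf x)$, and put $Z=\eta+\mathbf p\cdot\mathbf x$. If $2q^{-n\kappa/2}\le\gamma\le1$ and $M\ge\gamma^{-2}q^{2\kappa+2\rho/n}$, then the set
$$\mathcal B=\{z:\Pr[Z=z]>Mq^{-T}\}$$
satisfies $\Pr[Z\in\mathcal B]\le2\gamma$.

To prove Theorem 4, we write a weighted count of confusable pairs as a Fourier sum. The terms in $\Gamma$ need not be small, but they are nonnegative up to an error of $5\gamma$ each. The two lemmas show that the other terms cannot cancel the term $\xi=0$.

## VII. Conclusions

For $N\ge10m$, the optimal zero-error mean delay at full rate has order $N(\sqrt m+m-R_{\max})$. Sending all pilots first is optimal up to a constant factor whenever a fixed fraction of the rate lies outside the largest source. When all but $O(\sqrt m)$ of the rate belongs to one source, the delay drops by a factor of order $\sqrt m$. Our lower bounds do not cover schemes with a positive error probability, feedback from the sinks, or resets. The best constants remain open.

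## Appendix A: Examples

*Example 2.* Take a test network with $m=2$ and $\kappa>K$, and let $\mathbf p=(D^{K+1},-D)$. For the pilot with spacing $K$ we have $\mathbf p\cdot\mathbf u\equiv0\pmod{D^{3K}}$, so the sink learns nothing about $\mathbf v$ during the pilot. Afterwards, the interference $\boldsymbol\varepsilon=\mathbf v(\mathbf p\cdot\mathbf u)$ may affect both coordinates indefinitely. However, $\mathbf b\cdot\boldsymbol\varepsilon$ depends only on the polynomial $\mathbf b\cdot\mathbf v$. Hence $\operatorname{wt}_K(\boldsymbol\varepsilon)<K+\kappa$.

*Example 3.* Let two sources of equal rate each run Algorithm 1 on their own coordinates. Each input becomes $(2N+1)$-exciting by itself. If the two data streams happen to be equal, then so are the two inputs, and the joint input is never even $1$-exciting.

## Appendix B: Proofs

### Proof for Lemma 1

Take two relay nodes $P$ and $Q$. Carry each input coordinate to $P$ on its own path of two edges, and from $P$ to $Q$ on another such path. Then $Q$ receives $D^4\mathbf u$.

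Add a path $c_\kappa\to\dots\to c_1\to d_0\to\dots\to d_{\kappa-1}$, the edges $P\to c_j$, and the edges $d_j\to Q$. Each new node forwards the sum of its incoming symbols. Let the edge $P\to c_j$ carry $D^3\,\mathbf p[j]\cdot\mathbf u$. Then $c_1\to d_0$ carries $D^3\,\mathbf p\cdot\mathbf u$, and $d_j\to Q$ carries $D^{4+j}\,\mathbf p\cdot\mathbf u$.

Node $Q$ can therefore form $D^4\tilde{\mathbf y}$, which it sends to the sink on $m$ paths of two edges. The graph has $6m+4\kappa-1\le N$ edges. The sink is decodable because $\det(\mathbf I+\mathbf v\mathbf p^{\mathsf T})=1+\mathbf p\cdot\mathbf v$ has constant term $1$. ∎

We will use the following consequence.

**(★)** In any scheme, a single function of $\tilde{\mathbf y}\bmod D^T$, the same for all $\mathbf p$ and $\mathbf v$, returns $\mathbf w_s[n]$ for all $s$ and all $n<T-\Delta_s$.

### Proof for Lemma 2

Let $\mathcal T_j$ be the space of relations at time $T$ of degree less than $j$. Call a relation *exact* if $\mathbf b=\mathbf a\mathbf H$ and $\beta=\mathbf a\cdot\mathbf h_0$, and let $\mathcal R_j\subseteq\mathcal T_j$ be the subspace of exact relations. An exact relation satisfies $\mathbf a\cdot\mathbf y=\beta+\mathbf b\cdot\mathbf u$ at all times.

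Let $\deg\mathbf a<j$, and let $\mathbf s$ be the coefficient of $D^{j-1}$ in $\mathbf a\mathbf C(\mathbf I-D\mathbf A)^{-1}$. The later coefficients are $\mathbf s\mathbf A,\mathbf s\mathbf A^2,\dots$. If $\mathbf s=0$, then $\mathbf a\mathbf H$ and $\mathbf a\cdot\mathbf h_0$ are polynomials of degree less than $j$. The condition $\mathbf s=0$ consists of at most $N$ linear equations, so
$$\dim\mathcal R_j\ge lj-N.\tag{4}$$

We next use a standard argument on minimal bases [19]. Let $r_j\le l$ be the rank of $\mathcal R_j$ over $\mathbb F(D)$. Vectors of degree less than $j$ with independent coefficients of $D^{j-1}$ are independent over $\mathbb F(D)$. Thus $\dim\mathcal R_j-\dim\mathcal R_{j-1}\le r_j$, and (4) gives $\sum_{j\ge1}(l-r_j)\le N$.

Choose a maximal independent set in $\mathcal R_1$, extend it in $\mathcal R_2$, and so on. This gives $l$ independent exact relations, of which $l-r_j$ have degree at least $j$. Their degrees therefore sum to at most $N$. Their $\mathbf a$-parts span $\mathbb F(D)^l$ and $\mathbf H$ has rank $m$, so $m$ of them have independent $\mathbf b$-parts.

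After step $j$ of the sink's scan, the kept $\mathbf b$-parts span all $\mathbf b$-parts of $\mathcal T_j\supseteq\mathcal R_j$. Hence the sink keeps $m$ relations, and their degrees $d_i$ satisfy $\sum_id_i\le N$. The determinant of (2) is then a nonzero polynomial of degree at most $N$. By Cramer's rule, $\hat{\mathbf u}[n]$ needs $\mathbf y$ only up to time $n+N$.

Since $\mathbf u$ is $K$-exciting, an element of $\mathcal T_K$ is determined by its $\mathbf a$-part. So $\dim\mathcal T_K\le lK$, and by (4), $\mathcal R_K$ has codimension at most $N$ in $\mathcal T_K$. The combinations $\sum_ih_i(\mathbf a_i,\beta_i,\mathbf b_i)$ with $\deg h_i<K-d_i$ form a subspace of $\mathcal T_K$ of dimension at least $mK-N$, and they have distinct $\mathbf b$-parts. The exact ones among them form a subspace of dimension at least $mK-2N$. Each of these satisfies
$$\mathbf b\cdot\hat{\mathbf u}=\mathbf a\cdot\mathbf y-\beta=\mathbf b\cdot\mathbf u.$$
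This proves $\operatorname{wt}_K(\hat{\mathbf u}-\mathbf u)\le2N$. Every nonzero vector has weight at least $K$, which gives the last claim. ∎

### Proof for Lemma 3

We need two facts about a polynomial $f\in\mathbb L[D]$.

*(a) If $\operatorname{wt}_k(f)<(e+1)k$, then some locator annihilates $f$.*

Let $f_1,\dots,f_m\in\mathbb F[D]$ be the coordinates of $f$. The $(e+1)k$ polynomials $D^j\sigma^if$, with $0\le i\le e$ and $0\le j<k$, lie in the $\mathbb L$-span of the $D^jf_t$. This span has dimension at most $\operatorname{wt}_k(f)$ over $\mathbb L$, so they are linearly dependent.

*(b) If $\deg f<2mk$, $g_1\mid f$, and some locator $\Lambda$ annihilates $f$, then $f=0$.*

After applying a power of $\sigma^{-1}$ to the equation $\Lambda(f)=0$, we may assume that $\Lambda_0\ne0$. Suppose that $f\ne0$. Let $\nu_j$ and $\mu_j$ be the orders of vanishing of $f$ and $\Lambda_0$ at $\theta_j$. The order of $\sigma^if$ at $\theta_j$ is $\nu_{j-i}$. From $\Lambda_0f=-\sum_{i\ge1}\Lambda_i\sigma^if$ we get
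$$\nu_j\ge\min_{1\le i\le e}\nu_{j-i}-\mu_j.$$
We know that $\nu_e,\dots,\nu_{2e-1}\ge3k$. By induction, for $2e\le j<e+m$,
$$\nu_j\ge3k-\sum_{i=2e}^{j}\mu_i\ge3k-\deg\Lambda_0>2k.$$
The points $\theta_e,\dots,\theta_{e+m-1}$ are distinct, so $\deg f>2mk$. This contradiction proves (b).

For $0\le i\le e$ we have $g_1\mid\sigma^ig$. Hence $g_1\mid\Lambda(c)$ for every locator. By (a), some locator annihilates $\varepsilon$, and it satisfies $g_1\mid\Lambda(r)$.

Now let $\Lambda$ be any locator with $g_1\mid\Lambda(r)$, and put $f=\Lambda(\varepsilon)$. Then $g_1\mid f$ and $\deg f<2mk$. Every coordinate of $f$ has the form $\mathbf b\cdot\varepsilon$ with $\deg\mathbf b<k$, so $\operatorname{wt}_k(f)\le\operatorname{wt}_{2k}(\varepsilon)$. Facts (a) and (b) give $f=0$, that is, $\Lambda(c)=\Lambda(r)$. Uniqueness follows by applying (b) to the difference of two codewords. ∎

### Proof for Lemma 4

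The spaces $\mathcal K_n$ are nested and have dimension at most $(m+1)(2N+1)$. There are at least that many times with a reserved symbol. It is enough to show that at each such time, $\mathcal K_{n+1}\ne\mathcal K_n$ unless $\mathcal K_n=0$.

In the first case of the rule, the chosen vector is not in $\mathcal K_{n+1}$. In the second case, every element of $\mathcal K_n$ has $\mathbf b[0]=0$. Since $n\ge1$, it also has $\beta[0]=0$, and so it is divisible by $D$. If $\mathcal K_{n+1}=\mathcal K_n$, then division by $D$ maps $\mathcal K_n$ into itself. This forces $\mathcal K_n=0$. ∎

### Proof for Theorem 2

We first consider Algorithm 1. By Lemma 2, the error $\boldsymbol\varepsilon$ of the first equalizer has $\operatorname{wt}_{2k}(\boldsymbol\varepsilon)\le2N$. Let $\varepsilon'$ be one block of it. If $\deg\mathbf b<2k$ and $\mathbf b\cdot\boldsymbol\varepsilon=0$, then $\mathbf b\cdot\varepsilon'$ is supported on the first $2k-1$ positions of the block and the $2k-1$ positions after it. Hence
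$$\operatorname{wt}_{2k}(\varepsilon')\le2N+4k-2<(e+1)k.$$
By Lemma 3, every block is decoded correctly. By Lemmas 4 and 2, the second equalizer returns $\mathbf u$. Thus the sink knows $\mathbf u[n]$ by time $n+mk+N$.

The queue never lacks data, since $m$ symbols arrive and at most $m$ leave in each time unit. At most $m(T_0+6ekJ+kJ)$ input symbols carry no data. The delay is therefore at most
$$T_0+J(6ek+k)+mk+N.\tag{5}$$
From $N\ge m\ge144$ we obtain
$$k\le3.1N/\sqrt m,\qquad T_0\le6.3N\sqrt m,\qquad J\le1.5\sqrt m,\qquad 6ek+k\le12N+25k\le18.5N.$$
So (5) is at most $40N\sqrt m$. The same estimates give $T_1\le6mN$.

Now consider Algorithm 2, and write $R=R_{\max}$. If $R<144$, Lemma 2 gives correct decoding with delay
$$(m+1)(2N+1)+N\le3N(m-R)+(3R+4)N\le3N(m-R)+40N\sqrt m.$$

Let $144\le R<m$. The columns of $\mathbf H$ that belong to the largest source are independent. The other inputs are zero before time $T_1+N$, so all blocks are decoded as above.

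The joint input is $(2N+1)$-exciting at time $T_2$. Indeed, reducing (1) modulo $D^{T_1}$ shows, by Lemma 4, that $\beta$ and the largest source's part of $\mathbf b$ vanish. The remaining terms occupy disjoint intervals, so they vanish too. The last equalizer therefore returns $\mathbf u$.

The largest source has delay at most $40N\sqrt R+4N(m-R)$. The others have delay $T_2+N\le6mN$ and carry a fraction $(m-R)/m$ of the rate. This gives the stated mean delay.

Every step solves a linear system of polynomial size, manipulates polynomial matrices of polynomial size and degree, or runs the recursion given by (2). This proves the complexity claim. ∎

### Proof for Lemma 5

We may assume $T\ge L$. First let $\mathbf x$ be uniform in $\mathcal O_T^R$, and put $U_i=U(x_1,\dots,x_i)$ and $U_0=0$. Call step $i$ *short* if $U_{i-1}$ has codimension at least $L$ and $\dim U_i<\dim U_{i-1}+\kappa$.

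A short step requires $hx_i\in U_{i-1}$ for some nonzero $h\in\mathcal P$. For fixed $h$, the product $hx_i$ is uniform on a subspace with at least $q^{T-\kappa}$ elements. So, given the earlier coordinates, a step is short with probability at most $q^{2\kappa-L}$.

Suppose that $U_R$ has codimension at least $L$. Then fewer than $T/\kappa\le R/2$ steps add $\kappa$ dimensions, and all other steps are short. This has probability at most
$$2^Rq^{(2\kappa-L)R/2}\le\tfrac12q^{-R\delta}.$$
By (★) with $\mathbf v=0$, each value of $\mathbf u\bmod D^T$ has probability at most $q^{-R(T-\delta)}$. This is $q^{R\delta}$ times its uniform probability, and the lemma follows. ∎

### Proof for Lemma 6

Let $n=t+\tau$, and write $\mathbf u^{(j)}=\mathbf u\bmod D^j$. As a function of $\mathbf u^{(n)}$, choose a nonzero $z\in U(\mathbf u^{(n)})\subseteq\mathcal O_n$ supported on the positions $t,\dots,t+L-1$. If there is none, put $z=0$. A subspace of $\mathcal O_T$ of codimension less than $L$ contains a nonzero element with this support. So $\Pr[z\ne0]\ge1/2$ by Lemma 5.

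Let $\mathbf v\in\mathbb F[D]^R$ be uniform among the vectors of degree less than $\kappa$, independently of $\mathbf u$. Put $\mathbf Y=\mathbf u^{(n)}+\mathbf vz$. Every realization of $\mathbf Y$ is an output (3) modulo $D^n$, with $\mathbf p$ and $\mathbf v$ supported on the coordinates of our source.

By (★), $\mathbf Y$ determines the first $n-\delta$ data vectors. By causality it determines $\mathbf u^{(n-\delta)}$, and hence $\mathbf vz\bmod D^{n-\delta}$. Since $\deg(\mathbf vz)<t+L+\kappa=n-\delta$, it determines both $\mathbf vz$ and $\mathbf u^{(n)}$. When $z\ne0$, the map $\mathbf v\mapsto\mathbf vz$ is injective. Therefore
$$\operatorname{Ent}(\mathbf Y)\ge\operatorname{Ent}(\mathbf u^{(n)})+R\kappa/2.$$
On the other hand, $\mathbf Y\equiv\mathbf u\pmod{D^t}$, so $\operatorname{Ent}(\mathbf Y)\le\operatorname{Ent}(\mathbf u^{(t)})+R\tau$. The two inequalities give the claim. ∎

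### Proof for Theorem 3

Write $R=R_s$ and $\delta=\Delta_s$. We have $\rho(0)=0$, and $\rho(n)\le R\delta$ by (★). Lemma 6 gives
$$\frac{2\delta}{\kappa}\ge\Big\lfloor\frac T\tau\Big\rfloor=\Big\lfloor\frac{R\kappa}{2\tau}\Big\rfloor>\frac{R\kappa}{2\tau}-1.$$
Since $\tau\le3\delta+7\kappa$, we get
$$R\kappa^2<2(3\delta+7\kappa)(2\delta+\kappa)\le12(\delta+2\kappa)^2.$$
This is the square-root bound.

For the other bound, let $T$ be large. Consider the $q^{R(T-\delta)}$ data streams that vanish from time $T-\delta$ on. By (★), their inputs are distinct modulo $D^T$. At most $q^{(R-1)T+\kappa}$ of these inputs have $u_1\equiv0\pmod{D^{T-\kappa}}$.

For each of the others, the test networks that replace $u_1$ by $(1+h)u_1$, with $h\in\mathcal P$, give $q^\kappa$ distinct outputs modulo $D^T$. Different streams cannot share an output, so
$$\big(q^{R(T-\delta)}-q^{(R-1)T+\kappa}\big)q^\kappa\le q^{RT}.$$
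Letting $T\to\infty$ gives $R\delta\ge\kappa$. ∎

### Proof for Lemma 7

Choose a subspace $W\subseteq\mathcal O_T$ that maximizes
$$|\mathcal X_0\cap(W^\perp)^n|\;q^{(n/2)\dim W},$$
and let $\mathcal X=\mathcal X_0\cap(W^\perp)^n$. Comparing with $W=0$ shows that $\mathcal X$ is nonempty and that $q^{-\rho/2}\le q^{-(n/2)\dim W}$. So $\dim W\le\rho/n$.

Let $\Gamma$ be the set of $\xi$ such that $h\xi\in W$ for some nonzero $h\in\mathcal P$. Multiplication by such an $h$ has a kernel of size at most $q^\kappa$. Hence $|\Gamma|\le q^{2\kappa}|W|$.

If $\xi\notin\Gamma$, then $W'=W+\mathcal P\xi$ has dimension $\dim W+\kappa$. A vector $\mathbf x\in\mathcal X$ satisfies $\xi\perp U(\mathbf x)$ exactly when it lies in $(W'^\perp)^n$. The maximality of $W$ gives the bound. ∎

### Proof for Lemma 8

The set $\mathcal B$ has density at most $1/M$. Call a pair $(\eta,\mathbf x)$ *heavy* if $\Pr_{\mathbf p}[\eta+\mathbf p\cdot\mathbf x\in\mathcal B]>\gamma$. It is enough to show that the pair is heavy with probability at most $\gamma$.

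Let $t=\lceil n/2\rceil$, and draw $\mathbf p_1,\dots,\mathbf p_t$ uniformly and independently from $\mathcal P^n$. Let $\mathcal G$ be the event that they are linearly independent over $\mathbb F(D)$ and that $\eta+\mathbf p_i\cdot\mathbf x\in\mathcal B$ for all $i$.

An $\mathbb F(D)$-subspace of dimension $j<t$ projects injectively onto some $j$ coordinates. It therefore contains at most a fraction $q^{-(n-j)\kappa}\le\gamma/2$ of $\mathcal P^n$. Drawing the $\mathbf p_i$ in turn, we find that $\Pr[\mathcal G]\ge(\gamma/2)^t$ for every heavy pair.

Now let $\eta\sim\lambda$, and let $\mathbf x$ be uniform and independent of $\eta$. Fix linearly independent $\mathbf p_1,\dots,\mathbf p_t$. Their matrix has a nonzero $t\times t$ minor, of degree at most $t\kappa$. By the Smith form over $\mathbb F[[D]]$, the image of $\mathbf x\mapsto(\mathbf p_i\cdot\mathbf x)_i$ has codimension at most $t\kappa$ in $\mathcal O_T^{\,t}$. Thus $\Pr[\mathcal G]\le(q^\kappa/M)^t$.

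Under this product distribution, the pair is therefore heavy with probability at most
$$\Big(\frac{2q^\kappa}{\gamma M}\Big)^t\le\big(\gamma q^{-2\rho/n}\big)^t\le\gamma q^{-\rho}.$$
Under the given distribution, the probability is at most $q^\rho$ times as large. ∎

### Proof for Theorem 4

Put $r=R_1R_2\kappa/1000$, and suppose that both densities exceed $q^{-r}$.

*Case 1: $R_2<400$.* For a nonzero $\mathbf p\in\mathcal P^{R_1}$, the set $\{\mathbf x:\mathbf p\cdot\mathbf x=0\}$ has density at most $q^{\kappa-T}$. The union of these sets has density at most $q^{R_1\kappa+\kappa-T}<q^{-r}$. So some $\mathbf x\in\mathcal C_1$ has $\dim U(\mathbf x)=R_1\kappa$.

Fix this $\mathbf x$. The channel (3) can add any element of $U(\mathbf x)$ to the first coordinate of the second codeword. The resulting sets of outputs must be disjoint. Hence $\mathcal C_2$ has density at most $q^{-R_1\kappa}<q^{-r}$, a contradiction.

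*Case 2: $R_2\ge400$.* Set
$$\rho=R_1R_2\kappa/400,\qquad \gamma=q^{-R_2\kappa/40},\qquad M=q^{7R_1\kappa/100}.$$
Then $q^{-r}/2\ge q^{-\rho/2}$. For every $n\ge R_2/3$, these values satisfy the conditions on $\gamma$ and $M$ in Lemma 8. Indeed, $n\kappa/2\ge R_2\kappa/40+1$, and
$$\log_q\big(\gamma^{-2}q^{2\kappa+2\rho/n}\big)\le\frac{20+2+6}{400}R_1\kappa=\log_qM.$$

Write a word of $\mathcal C_1$ as $(x_0,\mathbf x',\mathbf x'')$, where $x_0$ is one coordinate and $\mathbf x',\mathbf x''$ have $n',n''\ge R_1/3$ coordinates. Let $\mathcal X_0$ be the set of $\mathbf x'$ whose fiber
$$\{(x_0,\mathbf x''):(x_0,\mathbf x',\mathbf x'')\in\mathcal C_1\}$$
has density at least $q^{-r}/2$. Then $\mathcal X_0$ itself has density at least $q^{-r}/2$. Lemma 7 gives $\mathcal X$ and $\Gamma$ with
$$|\Gamma|\le q^{R_2\kappa/80},\qquad \Pr_{\mathbf x'\in\mathcal X}[\xi\perp U(\mathbf x')]\le q^{-R_1\kappa/6}\quad(\xi\notin\Gamma).\tag{6}$$

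Fix a nontrivial additive character $\psi$ of $\mathbb F$. Put $\chi_\xi(z)=\psi(\langle\xi,z\rangle)$ and $\hat f(\xi)=q^{-T}\sum_zf(z)\chi_\xi(z)$. We now attach a bounded function to each codebook.

*The first codebook.* Fix $\mathbf x'\in\mathcal X$. Draw $(x_0,x_0^*,\mathbf x'')$ uniformly among the triples for which both $(x_0,\mathbf x'')$ and $(x_0^*,\mathbf x'')$ lie in the fiber. By the Cauchy–Schwarz inequality, these triples have density at least $q^{-\rho}$. Put $\eta=x_0-x_0^*$. Then $(\eta,\mathbf x'')$ satisfies the hypothesis of Lemma 8 with $\lambda$ uniform, and $\Pr[\eta=0]\le q^{\rho-T}\le\gamma$.

Let $Z_1=\eta+\mathbf p''\cdot\mathbf x''$ with $\mathbf p''$ uniform in $\mathcal P^{n''}$, and let $\mathcal B_1$ be the set from Lemma 8. Define
$$f_{\mathbf x'}(z)=q^T\Pr[Z_1=z,\ \eta\ne0]\;\mathbf 1[z\notin\mathcal B_1].$$
Given $\mathbf x''$, the variables $x_0$ and $x_0^*$ are independent and identically distributed. Hence
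$$\mathbb E\,\chi_\xi(Z_1)=\mathbb E\Big[\big|\mathbb E[\chi_\xi(x_0)\mid\mathbf x'']\big|^2\,\mathbf 1[\xi\perp U(\mathbf x'')]\Big]\in[0,1].$$
The coefficient $\hat f_{\mathbf x'}(\xi)$ differs from this number by at most $3\gamma$.

*The second codebook.* Draw $\tilde{\mathbf x}\in\mathcal C_2$ and $\tilde{\mathbf p}\in\mathcal P^{R_2}$ uniformly and independently, and put $Z_2=\tilde{\mathbf p}\cdot\tilde{\mathbf x}$. Apply Lemma 8 with $\eta=0$ and $\lambda$ concentrated at $0$ to obtain $\mathcal B_2$. Define
$$f(z)=q^T\Pr[Z_2=z]\;\mathbf 1[z\notin\mathcal B_2].$$
Then $\hat f(\xi)$ is within $2\gamma$ of $\mathbb E\,\chi_\xi(Z_2)=\Pr[\xi\perp U(\tilde{\mathbf x})]\in[0,1]$.

*Counting confusable pairs.* The functions $f_{\mathbf x'}$ and $f$ take values in $[0,M]$ and have mean at most $1$. Their Fourier coefficients therefore have modulus at most $1$, and by Parseval's identity the squared moduli sum to at most $M$. Consider
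$$S=\mathbb E_{\mathbf x'\in\mathcal X}\,\mathbb E_{z\in\mathcal O_T}\,\mathbb E_{z'\in U(\mathbf x')}\,f_{\mathbf x'}(z)f(z+z')=\mathbb E_{\mathbf x'\in\mathcal X}\sum_{\xi\perp U(\mathbf x')}\hat f_{\mathbf x'}(\xi)\overline{\hat f(\xi)}.$$
Each term on the right is within $5\gamma$ of a nonnegative number, and for $\xi=0$ that number is $1$. By (6), the terms with $\xi\in\Gamma$ contribute a real part of at least
$$1-5\gamma|\Gamma|\ge1-5q^{-R_2\kappa/80}\ge27/32.$$
By the Cauchy–Schwarz inequality and (6), the other terms contribute at most
$$M^{1/2}\Big(\sum_{\xi\notin\Gamma}|\hat f(\xi)|^2\Pr_{\mathbf x'\in\mathcal X}[\xi\perp U(\mathbf x')]\Big)^{1/2}\le Mq^{-R_1\kappa/12}=q^{-R_1\kappa/75}\le1/32$$
in modulus. Hence $S>0$.

It follows that there are distinct words $(x_0,\mathbf x',\mathbf x'')$ and $(x_0^*,\mathbf x',\mathbf x'')$ in $\mathcal C_1$, a word $\tilde{\mathbf x}\in\mathcal C_2$, and vectors $\mathbf p',\mathbf p'',\tilde{\mathbf p}$ with entries in $\mathcal P$, such that
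$$x_0^*=x_0+\mathbf p'\cdot\mathbf x'+\mathbf p''\cdot\mathbf x''-\tilde{\mathbf p}\cdot\tilde{\mathbf x}.$$
Send $(x_0,\mathbf x',\mathbf x'',\tilde{\mathbf x})$ through (3) with $\mathbf v=(1,0,\dots,0)$ and $\mathbf p=(0,\mathbf p',\mathbf p'',-\tilde{\mathbf p})$. The output equals that of $(x_0^*,\mathbf x',\mathbf x'',\tilde{\mathbf x})$ with $\mathbf v=0$. This contradicts the hypothesis. ∎

### Proof for Theorem 1

The upper bound is Theorem 2. For the lower bound, take any scheme, with mean delay $\Delta$.

If there are at least two sources, split them into two groups whose total rates satisfy
$$R_1R_2\ge\tfrac29\,m(m-R_{\max}).$$
When $R_{\max}\ge m/3$, let the largest source form one group. Otherwise, add sources to a group until its rate lies between $m/3$ and $2m/3$.

For large $T$, let $\mathcal C_i$ consist of the inputs of group $i$ modulo $D^T$, over all data in which each stream $\mathbf w_s$ vanishes from time $T-\Delta_s$ on. By (★), these codebooks satisfy the hypothesis of Theorem 4, and both have density at least $q^{-m\Delta}$. Hence $m\Delta\ge R_1R_2\kappa/1000$, and
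$$\Delta\ge\kappa(m-R_{\max})/4500.\tag{7}$$
This inequality is trivial for one source.

If $R_{\max}<m/2$, then $m-R_{\max}\ge\sqrt m/2$, so (7) also gives $\Delta=\Omega(\kappa\sqrt m)$. Otherwise, apply Theorem 3 to the largest source. Using its first term for $R_{\max}<192$ and its second term for $R_{\max}\ge192$, we find that this source has delay at least $\kappa\sqrt{R_{\max}}/2700$. It carries at least half of the rate, so again $\Delta=\Omega(\kappa\sqrt m)$. Together with (7) and $\kappa\ge N/14$, this proves the theorem. ∎

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] S.-Y. R. Li, R. W. Yeung and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[3] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

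[4] T. Ho *et al.*, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] M. Lvov and H. H. Permuter, "Initialization algorithms for convolutional network coding," arXiv:1406.6087, 2014; *IEEE Trans. Inf. Theory*, vol. 64, no. 7, 2018. Pilot lengths are quoted from the arXiv version.

[6] R. Koetter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] M. Jafari Siavoshani, S. Mohajer, C. Fragouli and S. N. Diggavi, "On the capacity of non-coherent network coding," arXiv:1001.1658.

[8] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[9] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, 2021.

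[10] M. K. Camlibel, H. J. van Waarde and P. Rapisarda, "The shortest experiment for linear system identification," *Syst. Control Lett.*, vol. 197, 2025.

[11] A. Shakouri, H. J. van Waarde and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489.

[12] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, vol. 21, 1985.

[13] P. Loidreau, "A Welch–Berlekamp like algorithm for decoding Gabidulin codes," in *Coding and Cryptography*, Springer, 2006.

[14] D. Augot, "Generalization of Gabidulin codes over fields of rational functions," arXiv:1412.6080.

[15] X. Sun and C. Wang, "Randomized communication complexity for linear algebra problems over finite fields," in *Proc. STACS*, 2012.

[16] A. A. Sherstov and A. A. Storozhenko, "The communication complexity of approximating matrix rank," arXiv:2410.20094.

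[17] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[18] Z. Kelley and R. Meka, "Strong bounds for 3-progressions," in *Proc. FOCS*, 2023.

[19] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.
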